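# Quickest Search for Local Structures in Large Graphs via the Erasure Divergence Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph of $n$ nodes is considered in which $m$ unknown nodes observe a common stationary process with a known law, and the others generate independent noise. One node is measured at a time, and $p$ of the $m$ correlated nodes must be identified with error probability at most $\alpha$. Heydari and Tajer expressed the minimal average delay through one-sided divergence rates. This paper shows that their value can be beaten, for some kernels by a factor approaching $p$, and that in large graphs the relevant quantity is the two-sided, or erasure, divergence rate $J$. For a class of regular kernels, which includes Gaussian kernels with spectra bounded away from zero and infinity, first-order lower and upper bounds are derived that meet as $p$ and $(n-m)/p$ grow. For Markov kernels of order $r$ with bounded log-likelihood ratios, the minimal delay is $p|\log\alpha|/J+O(1)$ when $p\ge r+2$ and $(n-m)/p$ exceeds an explicit constant. If also $n/m$ exceeds a kernel-dependent constant and $\alpha\le\min\{1/2,1/\log p\}$, the delay is $\frac pJ\log\frac p\alpha+\Theta\big(\sum_{k<p}\frac{n-k}{m-k}\big)$, uniformly in $n,m,p,\alpha$.**

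***Index Terms*—Controlled sensing, correlation, erasure entropy, local structure, quickest search.**

## I. Introduction

LARGE networks often contain small groups of sources that respond to one shared cause, such as sensors near an intruder or meters near a fault. The readings of such a group may look ordinary one at a time and differ from noise only through their dependence. When measurements are costly, locating the group requires deciding which source to read next and when to stop.

Heydari and Tajer [1] formalized this task as a search for $p$ members of an unknown set of $m$ correlated nodes among $n$. Their main result [1, Theorems 1–3] states that, as the error probability $\alpha$ vanishes, the minimal average delay is

$$\min\Big\{\frac{p}{I_1},\ \frac{n-m}{I_0}\Big\}\,|\log\alpha|\,(1+o(1)),\tag{1}$$

where $I_1$ and $I_0$ are the divergence rates between the correlated process and the noise in the two directions. Related studies fall into two directions.

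In one direction, the number of measurements is fixed and a correlated subset is to be detected, either passively [2] or adaptively [3]. In the other, which originates in [4], both the measurements and the stopping time are chosen sequentially.

For independent data, the sequential theory is well developed. The case $p=m$ of (1) is proved in [5], and problems with several correct answers are solved to first order in [6]. Second-order efficiency is studied in [7]. Finding some of the best arms of a bandit is treated in [8] and [9], and [9, Theorem 11] gives an upper bound of order $p\log\frac p\alpha+n\log\frac{m+1}{m+1-p}$ without a sharp constant.

For dependent data, [10] gives a max–min formula for controlled finite Markov models with a unique correct answer. The study in [11] searches for one hidden Markov anomaly and proves optimality under an oracle assumption. Dependence across sources is considered in [12]–[14], for deciding between network models, for testing with all streams observed, and for change detection, respectively. These works do not determine the delay of the present problem.

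This paper starts from the observation that a measurement of a member also helps to predict the *later* measurements of the other members. The rate $I_1$ omits this evidence, and interleaving the candidates collects it. For a structure driven by one stationary process, we prove the following.

1. For regular kernels (Section II), the coefficient of $|\log\alpha|$ lies between $p/(J+K/q)$ and $\min\{p/J_p,(n-m)/I_0\}$. Here $q=(n-m)/p$, $K$ is a constant of the kernel, $I_1\le J_p\le J$, and $J_p\to J$. The upper bound never exceeds (1). It is strictly smaller when $J_p>I_1$ and $qJ_p>I_0$, so the lower bound in [1, Theorem 1] is false in those cases.
2. For bounded Markov kernels of order $r$ and large enough $q$, the coefficient is exactly $p/J$ when $p\ge r+1$. The remainder is bounded when $p\ge r+2$.
3. For the same kernels, with $p\ge r+2$, $n/m$ large enough, and $\alpha\le\min\{1/2,1/\log p\}$, we obtain the exact leading term and the exact order of the remainder, uniformly in all parameters.

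We do not determine the exact delay for small $q$, and we do not treat kernels that depend on which members are measured.

Several ingredients are borrowed. The rate $J$ is the relative form of the erasure entropy of Verdú and Weissman [15], and our scores are pseudo-likelihoods in the sense of Besag [16]. Separating exploration from confirmation goes back to [17], and selecting answers one at a time at the above search cost appears in [9]. Our changes of measure are standard [18], and exponential potentials are standard in load balancing [19]. The main new step is Lemma 1, which bounds by $J$ the evidence per measurement that any adaptive strategy can collect about the members.

## II. Problem Formulation

### A. Data Collection Model

The nodes are $\mathcal N=\{1,\dots,n\}$, and the structure is an unknown set $\mathcal M\subset\mathcal N$ of known size $m<n$. At time $t=1,2,\dots$, a strategy selects a node $\psi(t)$ and observes $Y_t$. The selection may use the earlier measurements and an independent random seed $\omega$. At a stopping time $\tau$, the strategy returns a set $\delta$ of $p\le m$ nodes. We write $\Phi=(\tau,\delta,\psi)$ and $q=(n-m)/p$.

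### B. Data Model

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a stationary process, whose known law we call the *kernel*. Let $V=(V_t)$ be an independent i.i.d. sequence with density $f_0$. The measurements are

$$Y_t=Z_t\ \text{ if }\psi(t)\in\mathcal M,\qquad Y_t=V_t\ \text{ otherwise}.\tag{2}$$

This is a stationary instance of the model in [1, eq. (5)].

For finite $S\subset\mathbb Z$, let $f_S$ be the density of $Z_S$, and let $f(\cdot\mid\cdot)$ denote conditional densities of $Z$. All densities are positive. Define

$$\ell_S(y)=\log\frac{f_S(y_S)}{\prod_{t\in S}f_0(y_t)},\qquad \ell_\emptyset=0 .$$

For $\mathcal W\subset\mathbb Z\setminus\{0\}$, let $I(\mathcal W)=\mathbb E\,D\big(f(\cdot\mid Z_{\mathcal W})\,\|\,f_0\big)$. This quantity increases with $\mathcal W$ and is continuous along increasing sequences of sets [20, Ch. 5]. With $\mathcal W_p=\mathbb Z\setminus\{0,p,2p,\dots\}$, set

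$$I_1=I(\{t<0\}),\qquad J_p=I(\mathcal W_p),\qquad J=I(\mathbb Z\setminus\{0\}).$$

Thus $I_1=J_1\le J_p\le J$, and $J_p\to J$ as $p\to\infty$. We also use the nonnegative stationary sequence

$$\zeta_t=\mathbb E\big[D\big(f(\cdot\mid Z_{\neq t})\,\|\,f_0\big)\,\big|\,Z_{<t}\big],$$

whose mean is $J$.

In the spirit of [21], a sequence $R_t$ with $R_0=0$ is said to *converge quickly at rate $v$* if $\mathbb E\sup_{t\ge0}(|R_t-vt|-\epsilon t)<\infty$ for every $\epsilon>0$. A kernel is *regular* if the following conditions hold.

- **(A1)** $I_1>0$ and $J<\infty$.
- **(A2)** There are functions $\kappa_0,\kappa_1\ge0$ with $K=\mathbb E\kappa_0(V_0)+\mathbb E\kappa_1(Z_0)<\infty$ such that, for all pairwise disjoint finite sets $S,U_1,\dots,U_k$ and all $y$,
$$\sum_j\big[\ell_S(y)-\ell_{S\cup U_j}(y)\big]\le\sum_{t\in S}\kappa_1(y_t)+\sum_j\sum_{t\in U_j}\kappa_0(y_t).$$
- **(A3)** The sequences $\ell_{[1,t]}(Z)$ and $-\ell_{[1,t]}(V)$ converge quickly at rates $I_1$ and $I_0>0$. The partial sums of $\zeta_t$ and of $\kappa_1(Z_t)$ converge quickly to their means. So do the partial sums of $\log[f(Z_t\mid Z_{t+\mathcal W})/f_0(Z_t)]$ along any arithmetic progression, for every finite $\mathcal W\not\ni0$.

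Quick convergence implies complete convergence, so regular kernels satisfy the assumptions [1, eqs. (11), (12)].

### C. Problem Formulation

The delay and the error of a strategy are

$$\mathsf{AD}(\Phi)=\max_{\mathcal M}\mathbb E_{\mathcal M}\tau,\qquad \mathsf{DE}(\Phi)=\max_{\mathcal M}\mathbb P_{\mathcal M}(\delta\not\subseteq\mathcal M).$$

Let $\Gamma(\alpha)=\{\Phi:\mathsf{DE}(\Phi)\le\alpha\}$. Our objective is to characterize $\mathsf{AD}^*=\inf_{\Phi\in\Gamma(\alpha)}\mathsf{AD}(\Phi)$.

### D. Two Families of Kernels

*1) Gaussian kernels:* Here $f_0=N(0,1)$, and $Z$ is centered Gaussian with unit variance. Its spectral density $s$ is not a.e. constant and satisfies $0<s_0\le s\le s_1<\infty$. We write $\langle\cdot\rangle$ for the average over frequencies, so $\langle s\rangle=1$. For example, members may read a common Gaussian signal with a bounded nonconstant spectrum, each in its own white noise. This gives the equicorrelated covariance of [1, eq. (34)].

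*2) Bounded Markov kernels:* Here $Z$ is a Markov chain of minimal order $r\ge0$ and is not i.i.d. with density $f_0$. Its transition density lies between $f_0/b$ and $bf_0$ for some $b<\infty$. Let $B$ be the supremum of $|\log[f(y_0\mid y_S)/f_0(y_0)]|$ over all finite $S\not\ni0$ and all $y$. Let $\zeta_*=\operatorname{ess\,inf}\zeta_0$.

**Proposition 1:** Both families are regular. For Gaussian kernels,
$$I_1=-\tfrac12\langle\log s\rangle<J=\tfrac12\log\langle1/s\rangle .$$
For bounded Markov kernels, $B<\infty$, $\zeta_*>0$, and (A2) holds with $\kappa_0=B$ and $\kappa_1=0$. Moreover, $J_p=J$ for $p\ge r+1$, and $J>I_1$ if $r\ge1$.

*Proof:* See Appendix A. ∎

## III. Quickest Search Algorithm

### A. Definitions

Fix $\epsilon\in(0,1)$. Choose $k$ so that $\mathcal W=\mathcal W_p\cap[-k,k]$ satisfies $I(\mathcal W)\ge(1-\epsilon)J_p$. The *score* of the measurement at time $t$ is

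$$x_t=\log\frac{f(Y_t\mid Y_{t+\mathcal W})}{f_0(Y_t)}.$$

It is credited to node $\psi(t)$, although it uses earlier and later measurements of other nodes. The strategy, which we call **Algorithm 1**, runs in stages $s=0,1,\dots$ with thresholds $\gamma_s=2^s\log(2n/\alpha)$.

### B. Dynamic Node Selection

Stage $s$ first measures each node $\lceil\epsilon\gamma_s\rceil$ times in a row. Let $\hat{\mathcal M}$ consist of the $m$ nodes whose blocks have the largest values of $\ell$, and let $\mathcal P$ be any $p$ of them.

*1) Case 1, $qJ_p\ge I_0$:* Visit $\mathcal P$ cyclically for $p\lceil(1+\epsilon)\gamma_s/I(\mathcal W)\rceil+2k$ steps. Score all steps except the first $k$ and the last $k$.

*2) Case 2, $qJ_p<I_0$:* Measure each node outside $\hat{\mathcal M}$ for $\lceil(1+\epsilon)\gamma_s/I_0\rceil$ consecutive steps.

### C. Stopping Time and Decision Rule

In Case 1, stop if every node of $\mathcal P$ has total score at least $\gamma_s$ in this stage. In Case 2, stop if each of the $n-m$ new blocks has $-\ell\ge\gamma_s$. On stopping, return $\delta=\mathcal P$. Otherwise, begin stage $s+1$.

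## IV. Performance Analysis

We first bound the delay of every feasible strategy.

**Theorem 1:** For a regular kernel and fixed $1\le p\le m<n$, as $\alpha\to0$,
$$\mathsf{AD}^*\ge\frac{p\,|\log\alpha|}{J+K/q}\,(1+o(1)).$$

*Proof:* See Appendix B. ∎

The next theorem gives the performance of the proposed strategy.

**Theorem 2:** For a regular kernel and fixed $1\le p\le m<n$, Algorithm 1 belongs to $\Gamma(\alpha)$ for every $\epsilon$. Letting $\alpha\to0$ and then $\epsilon\to0$ yields
$$\mathsf{AD}^*\le\min\Big\{\frac p{J_p},\frac{n-m}{I_0}\Big\}|\log\alpha|\,(1+o(1)).$$

*Proof:* See Appendix C. ∎

Together, the two theorems identify $J$ as the rate for large graphs.

**Corollary 1:** For a regular kernel, every limit point of $J\,\mathsf{AD}^*/(p|\log\alpha|)$ as $\alpha\to0$ lies in $[J/(J+K/q),\,J/J_p]$. This interval shrinks to $\{1\}$ as $p,q\to\infty$. If $J_p>I_1$ and $qJ_p>I_0$, the coefficient of $|\log\alpha|$ in $\mathsf{AD}^*$ is strictly smaller than that in (1).

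## V. Gain of Finite Memory

For bounded Markov kernels, the two bounds can be closed at finite $p$ and $q$ and made uniform in the size of the graph. Set $d=r+1$ and

$$\rho_k=\frac{n-k}{m-k},\qquad H=\sum_{k=0}^{p-1}\rho_k .$$

If one measurement revealed membership, independent uniform draws among the nodes not yet collected would need $H$ measurements on average to collect $p$ members. For $p\le m/2$, we have $pn/m\le H\le 2pn/m$.

The strategy uses two tests, with constants $N\ge2$, $c>0$, and $a>0$ that depend only on the kernel. Each test takes $r$ unscored measurements from a tested node and then runs in blocks of $Nd$ measurements. Let $w_i(k)$ be the total score of node $i$ in the first $k$ blocks, with $w_i(0)=w_i(-1)=0$.

*Screening test (one node, threshold $h$).* All measurements come from that node, and
$$x_t=\log\frac{f(Y_t\mid Y_{t-r},\dots,Y_{t-1})}{f_0(Y_t)}.$$

*Verification test ($g$ nodes with $d+1\le g\le2d+1$, threshold $\gamma$).* The score is
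$$x_t=\log\frac{f(Y_t\mid Y_{t-r},\dots,Y_{t-1},Y_{t+1},\dots,Y_{t+r})}{f_0(Y_t)}.$$
Block $k+1$ cycles through the set $A_{k+1}$ of the $d$ nodes with the smallest $w_i(k-1)$. Nodes in $A_k\cap A_{k+1}$ keep their positions in the cycle, and newcomers take the vacated positions. Hence scored visits to a node are at least $d$ steps apart. Since $N\ge2$, the nodes $\psi(t),\dots,\psi(t+r)$ are fixed before $Y_t$ is observed.

When the scores of block $k$ become available, either test *accepts* if $\min_iw_i(k)$ has reached its threshold. Otherwise, it *rejects* if $\min_iw_i(k)<ck-a$.

> **Algorithm 2** (for $p\ge r+2$). Set $\gamma=\log(2p/\alpha)$ and write $p$ as a sum of parts in $[d+1,2d+1]$. For each part $g$:
>
> 1. Select $g$ nodes one at a time. When $k$ nodes are confirmed or selected, draw uniformly among the other $n-k$ nodes and screen the draw with $h=\log(4g\rho_k)$. Repeat until a draw is accepted.
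> 2. Verify the $g$ nodes. If the test accepts, confirm them. Otherwise, release them and return to step 1.
>
> Return the $p$ confirmed nodes.

**Theorem 3:** For a bounded Markov kernel, there is a constant $C$, depending only on the kernel and $f_0$, with the following property. For all $r+2\le p\le m<n$ and $\alpha\in(0,1)$, Algorithm 2 belongs to $\Gamma(\alpha)$ and has
$$\mathsf{AD}\le\frac pJ\log\frac p\alpha+CH .$$

*Proof:* See Appendix D. ∎

Our main theorem shows that in large graphs neither the leading term nor the order of the remainder can be improved.

**Theorem 4:** Consider a bounded Markov kernel of order $r$.

(a) Fix $n,m,p$ with $q\ge B/\zeta_*$, and let $\alpha\to0$. If $p\ge r+1$, then $\mathsf{AD}^*=\frac pJ|\log\alpha|(1+o(1))$. If $p\ge r+2$, then
$$\mathsf{AD}^*=\frac pJ|\log\alpha|+O(1).$$

(b) There are $c_1,c_2,q_0>0$, depending only on the kernel and $f_0$, such that
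$$c_1H\ \le\ \mathsf{AD}^*-\frac pJ\log\frac p\alpha\ \le\ c_2H$$
whenever $r+2\le p\le m$, $n\ge q_0m$, and $\alpha\le\min\{1/2,1/\log p\}$.

*Proof:* See Appendix E. ∎

Under the conditions of part (b), Algorithm 2 is therefore first-order optimal along every sequence with $H=o(p\log(p/\alpha))$, however $n$, $m$, and $p$ grow.

## VI. Numerical Examples

The values in this section are evaluations of closed forms.

*Parity kernels.* Let $f_0$ be uniform on $\{\pm1\}$. Let $Z_t=\xi_tZ_{t-1}\cdots Z_{t-r}$, where the $\xi_t$ are i.i.d. signs with mean $\theta\in(0,1)$. Flipping $Z_0$ flips exactly $\xi_0,\dots,\xi_r$, and these are independent of the past. Therefore

$$\zeta_*=J=\mathbb E\log\frac{2\prod_{u=0}^r(1+\theta\xi_u)}{\prod_{u=0}^r(1+\theta\xi_u)+\prod_{u=0}^r(1-\theta\xi_u)}.$$

As $\theta\to0$, we have $J\sim(r+1)\theta^2/2$ and $I_1\sim\theta^2/2$. Take $r=p-1$ and $n$ large. By Theorem 4(a), the value (1) exceeds the true delay by a factor that tends to $p$ as $\theta\to0$. In [1], a gain of this size is obtained only with side information.

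For $r=1$ and $\theta=0.7$, we have $I_1\approx0.270$, $J\approx0.415$, and $B/\zeta_*<7$. With the sizes $n=400$, $m=50$, $p=10$ used in [1], the exact coefficient of $|\log\alpha|$ is $24.1$, whereas (1) gives $37.0$.

*Gauss–Markov kernels.* With lag-one correlation $\rho$,
$$I_1=\tfrac12\log\frac1{1-\rho^2},\qquad J_p=J=\tfrac12\log\frac{1+\rho^2}{1-\rho^2}\quad(p\ge2).$$
For $\rho=0.7$ and the same sizes, Theorem 2 achieves the coefficient $18.7$, whereas (1) gives $29.7$.

## VII. Conclusion

For a structure driven by a common regular stationary process, the delay of the search in large graphs is governed by how well a measurement is explained by both its past and its future. For bounded Markov kernels, in the ranges of Theorem 4, this gives the exact leading term and a remainder of exact order. The exact delay remains open when $(n-m)/p$ is small, when $p$ does not exceed the memory of the kernel, and for Gaussian kernels at finite $q$.

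## Appendix A: Proof of Proposition 1

We use the following criterion. Suppose $\mathbb ER_t/t\to v$ and $\mathbb E|R_t-\mathbb ER_t|^6=O(t^3)$. Then $\mathbb E(|R_t-vt|-\epsilon t)^+=O(t^{-2})$, and summing over $t$ shows that $R_t$ converges quickly.

*Gaussian kernels.* The one-step prediction variance is $\exp\langle\log s\rangle$, and the interpolation variance is $\langle1/s\rangle^{-1}$ [22]. These give the formulas for $I_1$ and $J$, and Jensen's inequality gives $0<I_1<J$. By Szegő's limit theorem [22], the normalized means of $\ell_{[1,t]}(Z)$ and $-\ell_{[1,t]}(V)$ tend to $I_1$ and to $I_0=\frac12\langle1/s-1+\log s\rangle>0$.

Every covariance matrix $\Sigma_{SS}$ has its spectrum in $[s_0,s_1]$. Hence $\operatorname{Cov}(Z_U\mid Z_S)$ has eigenvalues at least $s_0$, and its determinant is at most $1$ by Hadamard's inequality. With $\mu_U=\Sigma_{US}\Sigma_{SS}^{-1}y_S$, it follows that
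$$\ell_S-\ell_{S\cup U}\le(|y_U|^2+|\mu_U|^2)/s_0 .$$
For disjoint $U_j$, we have $\sum_j|\mu_{U_j}|^2\le(s_1/s_0)^2|y_S|^2$. So (A2) holds with $\kappa_0(y)=y^2/s_0$ and $\kappa_1(y)=s_1^2y^2/s_0^3$.

Up to a constant, $\zeta_t$ equals $\frac12(\mathbb E[Z_t\mid Z_{<t}])^2$, and the one-step predictor has a bounded spectral density. Each sequence in (A3) is thus a quadratic polynomial in Gaussian variables. Its variance is $O(t)$, because the spectra involved are bounded. For such polynomials, the sixth central moment is at most a universal constant times the cube of the variance [23, Theorem 5.10]. This proves (A3).

*Markov kernels.* The conditional density of $Z_0$ given all other values is $f_0$ times a normalized product of $r+1$ factors in $[1/b,b]$. It depends only on $Z_{-r},\dots,Z_r$, so $J_p=J$ for $p>r$. Every other conditional density is a mixture of these, so $B\le2(r+1)\log b$. The chain rule now gives (A2). The rates $I_1$ and $I_0$ are positive because the transition density is not a.e. equal to $f_0$.

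Given any past, the next $r$ values have density at least $b^{-r}\prod f_0$. By Doeblin's argument, a bounded function $\varphi_t$ of a fixed finite window of $Z$ around $t$ satisfies

$$\big|\mathbb E[\varphi_t\mid Z_{\le s}]-\mathbb E\varphi_t\big|\le C\beta^{t-s}\qquad(t>s)\tag{3}$$

for some $\beta<1$. Suppose the window ends at $t+v$. Adding the bounded term $\sum_{u>t}\mathbb E[\varphi_u-\mathbb E\varphi_u\mid Z_{\le t+v}]$ to the centered partial sum up to $t$ gives a martingale with bounded increments. The same holds along progressions, and for $V$. Azuma's inequality then yields the moment bound, and (A3) follows.

If $r=0$, then $\zeta_*=I_1>0$. If $r\ge1$, the conditional mutual information $\iota=\mathrm I(Z_0;Z_r\mid Z_1^{r-1})$ is positive because $r$ is minimal. It can be written as
$$\iota=\min_\nu\mathbb E\,D\big(f(\cdot\mid Z_0^{r-1})\,\|\,\nu(\cdot\mid Z_1^{r-1})\big).$$
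Given any past $z$, the law of $Z_0^{r-1}$ is at least $b^{-2r}$ times its stationary law. So the same mutual information given $Z_{<0}=z$ is at least $b^{-2r}\iota$. The chain rule gives
$$\zeta_0=D(f(\cdot\mid z)\|f_0)+\mathrm I(Z_0;Z_{>0}\mid Z_{<0}=z)\ge D(f(\cdot\mid z)\|f_0)+b^{-2r}\iota .$$
Hence $\zeta_*>0$ and $J>I_1$. ∎

## Appendix B: Proof of Theorem 1

Take $\Phi\in\Gamma(\alpha)$ with finite delay. Relabeling the nodes by a uniformly random permutation increases neither its error nor its delay. We may therefore assume that $\Phi$ is *symmetric*, meaning that its law is equivariant under relabeling.

For any $A\subset\mathcal N$, let $\mathbb P_A$ denote the model (2) with $A$ in place of $\mathcal M$. Let $T_A=\{t\le\tau:\psi(t)\in A\}$. The selections depend only on $\omega$ and the past measurements. Hence, on $\{\tau<\infty\}$, the log-likelihood ratio of $\mathbb P_A$ to $\mathbb P_{A'}$ is $\ell_{T_A}(Y)-\ell_{T_{A'}}(Y)$. For an event $E\subset\{\tau<\infty\}$ determined at time $\tau$, Jensen's inequality gives

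$$\mathbb E_A\big[\mathbb 1_E(\ell_{T_A}-\ell_{T_{A'}})\big]\ge\mathbb P_A(E)\log\frac{\mathbb P_A(E)}{\mathbb P_{A'}(E)}.\tag{4}$$

Below, $\mathbb E=\mathbb E_{\mathcal M}$ and $\Lambda_i=\ell_{T_{\mathcal M}}-\ell_{T_{\mathcal M\setminus i}}$.

**Lemma 1:** For every $i\in\mathcal M$, $\ \mathbb E\Lambda_i\le\mathbb E\sum_{t\le\tau}\mathbb 1\{\psi(t)=i\}\,\zeta_t$.

*Proof:* First suppose $\tau\le u$ for a constant $u$. Consider an observer who knows $\omega$, sees $Y_t$ at the times in $T_i$, and sees both $Z_t$ and $V_t$ at all other times up to $u$. Under $\mathbb P_{\mathcal M}$ and under $\mathbb P_{\mathcal M\setminus i}$, this observer reconstructs the strategy's data in the same way. The data processing inequality gives
$$\mathbb E\Lambda_i\le\mathbb E\big[\ell_{[1,u]}(Z)-\ell_{[1,u]\setminus T_i}(Z)\big].$$

Put $T^t=T_i\cap[1,t]$. Deleting the times of $T_i$ in increasing order, the right side becomes
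$$\sum_{t\le u}\mathbb E\Big[\mathbb 1\{t\in T_i\}\log\frac{f(Z_t\mid Z_{[1,u]\setminus T^t})}{f_0(Z_t)}\Big].$$

The set $T^t$ is determined by $(Z_{<t},V_{<t},\omega)$. Condition on $(Z_{\ne t},V,\omega)$. The numerator is then a fixed probability density evaluated at $Z_t$, while $Z_t$ has density $f(\cdot\mid Z_{\ne t})$. By Gibbs' inequality, the conditional mean of the logarithm is at most $D(f(\cdot\mid Z_{\ne t})\|f_0)$. Conditioning next on $(Z_{<t},V_{<t},\omega)$ turns this bound into $\zeta_t$.

For general $\tau$, apply the result to $\tau\wedge u$ and let $u\to\infty$. Fatou's lemma applies because $\mathbb Ee^{-\Lambda_i}\le1$ for each truncation, which makes the negative parts uniformly integrable. ∎

**Lemma 2:** Let $\Upsilon=p(n-m)/(m-p+1)$. Then

$$p(1-\alpha)\Big(\log\frac{(1-\alpha)\Upsilon}{\alpha}-1\Big)\le\mathbb E\sum_{t\in T_{\mathcal M}}\Big(\zeta_t+\frac{\kappa_1(Z_t)}q\Big)+\mathbb E\sum_{t\in T_{\mathcal N\setminus\mathcal M}}\frac{\kappa_0(V_t)}q .\tag{5}$$

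*Proof:* Let $x=\mathbb P_{\mathcal M}(\delta\subseteq\mathcal M)\ge1-\alpha$. For $i\in\mathcal M$, let $E_i=\{i\in\delta\subseteq\mathcal M\}$. By symmetry, $\mathbb P_{\mathcal M}(E_i)=px/m$.

For $j\notin\mathcal M$, let $\mathcal M'=(\mathcal M\setminus i)\cup j$. Under $\mathcal M'$, the event $E_i$ says that $\delta$ has exactly one wrong node, that this node is $i$, and that $j\notin\delta$. By symmetry,
$$\mathbb P_{\mathcal M'}(E_i)\le\alpha\cdot\frac1{n-m}\cdot\frac{m-p+1}m .$$
With $\Xi_{ij}=\ell_{T_{\mathcal M\setminus i}}-\ell_{T_{\mathcal M'}}$, inequality (4) gives

$$\mathbb E\big[\mathbb 1_{E_i}(\Lambda_i+\Xi_{ij})\big]\ge\frac{px}m\log\frac{x\Upsilon}\alpha .\tag{6}$$

By (A2),
$$\sum_{j\notin\mathcal M}\Xi_{ij}\le G:=\sum_{t\in T_{\mathcal M}}\kappa_1(Z_t)+\sum_{t\in T_{\mathcal N\setminus\mathcal M}}\kappa_0(V_t).$$
Inequality (4) applied to $E_i^c$, together with $(1-y)\log(1-y)\ge-y$, gives $\mathbb E[\mathbb 1_{E_i}\Lambda_i]\le\mathbb E\Lambda_i+px/m$.

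Average (6) over $j$, sum over $i$, and use $\sum_i\mathbb 1_{E_i}\le p$. The result is
$$px\Big(\log\frac{x\Upsilon}\alpha-1\Big)\le\sum_{i\in\mathcal M}\mathbb E\Lambda_i+\frac{\mathbb EG}q .$$
By Lemma 1, the right side is at most that of (5), which is nonnegative. The left side increases in $x$ wherever it is positive, so $x$ may be replaced by $1-\alpha$. ∎

To prove the theorem, extend both sums in (5) to all $t\le\tau$. Wald's identity applies to the sum of $\kappa_0(V_t)$, and (A3) applies to the other sum. For every $\epsilon>0$, the right side of (5) is then at most $(J+K/q+\epsilon)\mathbb E\tau+C_\epsilon$, with $C_\epsilon$ independent of $\Phi$ and $\alpha$. Let $\alpha\to0$ and then $\epsilon\to0$. ∎

## Appendix C: Proof of Theorem 2

*Error.* In Case 1, condition on the history before the cyclic phase of stage $s$, and suppose $i\in\mathcal P\setminus\mathcal M$. Condition also on all measurements of the other nodes in this phase. The measurements of $i$ remain i.i.d. with density $f_0$. Since $\mathcal W$ contains no positive multiple of $p$, no score of $i$ involves a later measurement of $i$. Integrating these measurements from last to first shows that the exponential of the total score of $i$ has mean $1$. So the stage errs with probability at most $e^{-\gamma_s}$.

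In Case 2, an error requires a member to be measured in one of $n-m$ deterministic time slots $S$, and requires $-\ell_S(Z)\ge\gamma_s$ there. Since $\mathbb Ee^{-\ell_S(Z)}=1$, this has probability at most $ne^{-\gamma_s}$.

In both cases, $\mathsf{DE}\le n\sum_{s\ge0}(\alpha/2n)^{s+1}\le\alpha$.

*Delay.* Stage $s$ has a deterministic length of at most $2^sL$, where
$$L=\Big(n\epsilon+\frac{1+\epsilon}{1-\epsilon}\min\Big\{\frac p{J_p},\frac{n-m}{I_0}\Big\}\Big)\gamma_0+O(1).$$

The stage stops unless one of at most $2n$ events occurs. These are that an exploration block has $\ell\le0$ at a member or $\ell\ge0$ at a non-member, or that a confirmation sum falls below $\gamma_s$. When exploration succeeds, the confirmation sums are functions of $Z$ (Case 1) or of $V$ (Case 2) at deterministic times.

By stationarity, each event has the probability of a fixed linear deviation of a sequence in (A3), at a time at least proportional to $\gamma_s$. This probability is at most $\mathbb P(X\ge c'\gamma_s)$, where $X\ge0$ is integrable and neither $X$ nor $c'>0$ depends on $s$ or $\alpha$. Moreover,
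$$\sum_s2^s\,\mathbb P(X\ge c'2^s\gamma_0)\le\frac{2\,\mathbb EX}{c'\gamma_0}.$$
Stage $s+1$ is run only if stage $s$ fails, so $\mathbb E_{\mathcal M}\tau\le L(1+O(1/\gamma_0))$ for every $\mathcal M$. Let $\alpha\to0$ and then $\epsilon\to0$. ∎

## Appendix D: Proof of Theorem 3

Constants here depend only on the kernel and $f_0$. Only finitely many group sizes $g$ occur, so one choice of constants serves for all of them.

**Lemma 3:** The constants $N,c,a$ can be chosen so that the following hold, conditionally on the entire history of $Z$, $V$, and the strategy at the start of a test.

(i) If some tested node is not in $\mathcal M$, the test accepts with probability at most $e^{-h}$ (screening) or $e^{-\gamma}$ (verification), and its mean duration is at most $C$.

(ii) If all tested nodes are in $\mathcal M$, the test accepts with probability at least $1/2$.

(iii) A screening test lasts at most $C(1+h)$. A verification test has mean duration at most $(g\gamma/J)\,\mathbb P(\text{accept})+C$.

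*Proof:* Count time from the first scored measurement, and let the schedule continue forever. A test has ended once $ck-a$ reaches its threshold. This proves the first claim of (iii).

*Step 1: non-members.* Suppose $\psi(t)=i\notin\mathcal M$. Condition on the history before $t$, on $Z$, and on $V_{t+1},\dots,V_{t+r}$. In a verification test, the next $r$ nodes are already fixed, so this conditioning fixes every argument of $x_t$ except $Y_t=V_t$. The same is true in a screening test. Hence $e^{x_t}$ has conditional mean $1$.

Each score of $i$ is known before the next scored visit to $i$. So the exponential of its total score is a martingale along these visits, and Ville's inequality gives $\mathbb P(\sup_kw_i(k)\ge y)\le e^{-y}$. This bounds the probability of acceptance. It also shows that the test survives block $k$ with probability at most $e^{a-ck}$, which proves (i).

*Step 2: two drift inequalities.* From now on, all tested nodes are members, so $x_t$ is a fixed function of $Z$. Let $\mathcal G_k$ be the history up to time $kNd+r$.

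In a verification test, let $\Delta_i=w_i(k+1)-w_i(k)$. Then $|\Delta_i|\le NB$, and $\Delta_i=0$ for $i\notin A_{k+1}$. By (3), for $i\in A_{k+1}$,
$$|\mathbb E[\Delta_i\mid\mathcal G_k]-NJ|\le C_0,$$
where $C_0$ does not depend on $N$. Fix $N\ge2$ with $NJd/(g(g-1))>2C_0$.

Let $\bar w(k)$ be the average of the $g$ scores. For small $\lambda>0$, define
$$Q_k=\sum_ie^{-\lambda w_i(k)},\qquad\theta_i=e^{\lambda(\bar w(k)-w_i(k))},\qquad\Theta_k=\sum_i\theta_i .$$

The set $A_{k+1}$ holds the $d$ smallest scores after block $k-1$, and each score moves by at most $NB$ per block. So $\sum_{i\in A_{k+1}}\theta_i$ is at least $e^{-2\lambda NB}$ times the sum of the $d$ largest $\theta_i$. Since $\min_i\theta_i\le1$ and $d\le g-1$,

$$\sum_{i\in A_{k+1}}\theta_i\ge e^{-2\lambda NB}\max\Big\{\frac dg\Theta_k,\ \frac d{g-1}(\Theta_k-1)\Big\}.\tag{7}$$

We use $e^y\le1+y+y^2$ for $|y|\le1$. The first bound in (7) gives
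$$\mathbb E[Q_{k+1}\mid\mathcal G_k]\le\Big[1-\lambda(NJ-C_0)\frac dge^{-2\lambda NB}+\lambda^2N^2B^2\Big]Q_k .$$
The second bound gives
$$\mathbb E[\Theta_{k+1}\mid\mathcal G_k]\le\Big[1+\lambda\Big(\frac{NJd}g+2C_0-\frac{NJd}{g-1}e^{-2\lambda NB}\Big)+4\lambda^2N^2B^2\Big]\Theta_k+\lambda NJ .$$

By the choice of $N$, we can fix $\lambda$ so small that, for some $c>0$ and $\eta\in(0,1)$,

$$\mathbb E[Q_{k+1}\mid\mathcal G_k]\le e^{-2\lambda c}Q_k,\qquad\mathbb E[\Theta_{k+1}\mid\mathcal G_k]\le(1-\eta)\Theta_k+\lambda NJ .\tag{8}$$

In a screening test, the score of a block is bounded by $NdB$ and has conditional mean at least $NdI_1-C_0$. So the first inequality of (8) holds there too, with $g=1$, provided $N$ is chosen large enough and then $\lambda$ and $c$ small enough.

Markov's inequality now gives

$$\mathbb P\big(\min_iw_i(k)<ck-a\big)\le g\,e^{-\lambda a-\lambda ck}.\tag{9}$$

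Choose $a$ so that the sum of (9) over $k\ge1$ is at most $1/2$. This proves (ii).

*Step 3: the scores cross $\gamma$ almost together.* Let $D_k=\gamma-\bar w(k)$. Let $\sigma_0$ be the first $k$ with $D_k\le0$, and let $\sigma\ge\sigma_0$ be the first $k$ with $\min_iw_i(k)\ge\gamma$. The increments of $D_k$ are bounded by $NB$. Their conditional mean is at most $-v$, where $v=(NJ-C_0)d/g>0$. In particular, $\sigma_0<\infty$ almost surely.

Fix $\mu>0$ with $(1-\eta)e^{\mu NB}\le1$. By Jensen's inequality, $\mathbb E[e^{-\mu D_{k+1}}\mid\mathcal G_k]\ge e^{\mu v}e^{-\mu D_k}$. Summing up to $\sigma_0$, and using $D_k\ge-NB$ for $k\le\sigma_0$, we get
$$(e^{\mu v}-1)\,\mathbb E\sum_{k<\sigma_0}e^{-\mu D_k}\le e^{\mu NB}.$$

By (8), the process $\Psi_k=\Theta_ke^{-\mu D_k}$ satisfies $\mathbb E[\Psi_{k+1}\mid\mathcal G_k]\le\Psi_k+Ce^{-\mu D_k}$. Optional stopping and Fatou's lemma give $\mathbb E\Theta_{\sigma_0}\le\mathbb E\Psi_{\sigma_0}\le C$, uniformly in $\gamma$.

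If $\sigma>\sigma_0+l$, then $e^{\lambda\gamma}Q_{\sigma_0+l}>1$. Also $e^{\lambda\gamma}Q_{\sigma_0}\le\Theta_{\sigma_0}$. So (8) gives $\mathbb P(\sigma>\sigma_0+l)\le Ce^{-2\lambda cl}$, and hence $\mathbb E(\sigma-\sigma_0)\le C$.

*Step 4: duration.* Let $\nu$ be the block at which the verification test decides. It is a bounded stopping time, and the test lasts $\nu Nd+2r$ steps. The martingale following (3) gives
$$JNd\,\mathbb E\nu\le\mathbb E\sum_iw_i(\nu)+C .$$
On rejection, the sum is at most $NdB\nu$, and $\mathbb E[\nu;\text{reject}]\le C$ by (9). On acceptance, $\nu=\sigma$ and the sum is at most $g\gamma+NdB(1+\sigma-\sigma_0)$. Step 3 now proves (iii) for groups of members, and (i) covers all other groups. ∎

*Selection.* When $k$ nodes are set aside, at least $m-k$ of the other $n-k$ are members, even if an error has already occurred. By Lemma 3(ii), a selection takes at most $2\rho_k$ draws on average, and at most $2$ draws of members on average. Its mean duration is therefore at most $2C\rho_k+2C(1+h)\le C'\rho_k$. It returns a non-member with probability at most $2\rho_ke^{-h}=1/(2g)$.

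*Attempts.* Each selected group consists entirely of members with conditional probability at least $1/2$. So it is confirmed with conditional probability at least $1/4$, and each part needs at most four attempts on average. There are at most $p/2$ parts, so Lemma 3(i) gives $\mathsf{DE}\le2pe^{-\gamma}=\alpha$.

*Total delay.* The selections cost at most $CH$ on average. Each part has exactly one accepted verification, so by Lemma 3(iii) its verifications cost at most $g\gamma/J+4C$ on average. Summing over the parts and using $H\ge p$ proves the theorem. ∎

## Appendix E: Proof of Theorem 4

The upper bounds follow from Theorem 3, and from Theorem 2 with $J_p=J$ when $p=r+1$.

For the lower bounds, take a symmetric $\Phi\in\Gamma(\alpha)$ with finite delay. Let $\tau_{\rm out}$ be the number of measurements it takes outside $\mathcal M$. The variable $\zeta_t$ is a bounded function of $Z_{t-r},\dots,Z_{t-1}$, so the martingale following (3) gives $\mathbb E\sum_{t\le\tau}\zeta_t\le J\,\mathbb E\tau+C$. Lemma 2 with $\kappa_0=B$ and $\kappa_1=0$ then yields

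$$J\,\mathbb E\tau\ge p(1-\alpha)\Big(\log\frac{(1-\alpha)\Upsilon}\alpha-1\Big)+\Big(\zeta_*-\frac Bq\Big)\mathbb E\tau_{\rm out}-C .\tag{10}$$

Since $\alpha|\log\alpha|$ is bounded, this proves part (a). Part (b) needs one more estimate.

**Lemma 4:** If $n\ge5m$ and $\alpha\le1/2$, then $\mathbb E\tau_{\rm out}\ge c'H$, where $c'>0$ depends only on $B$.

*Proof:* Fix $i\in\mathcal M$ and $j\notin\mathcal M$, and let $\chi=\mathbb E|T_j|$. By symmetry, $\mathbb E\tau_{\rm out}=(n-m)\chi$. We bound $\chi$ in two ways.

Say that a node is *touched* when it is measured, or at time $\tau+1$ if it lies in $\delta$. Until $i$ or $j$ is touched, the data do not depend on which of the two is the member. By symmetry, each is equally likely to be touched strictly before the other. If $i\in\delta$, then either $i$ is touched strictly first or $j$ is touched. Therefore
$$\frac{(1-\alpha)p}m\le\mathbb P_{\mathcal M}(i\in\delta)\le2\,\mathbb P_{\mathcal M}(j\text{ is touched})\le2\chi+\frac{2\alpha p}{n-m}.$$
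This gives $\chi\ge p/(8m)$, and hence $(n-m)\chi\ge p/2$.

Next, let $u=\log\frac{m+1}{m+1-p}$ and $E=\{\tau<\infty,\ \delta\subseteq\mathcal M\}$. Under $\mathbb P_{\mathcal M\cup j}$, the $m+1$ members are exchangeable, so $\mathbb P_{\mathcal M\cup j}(E)\le e^{-u}$. Also $\ell_{T_{\mathcal M}}-\ell_{T_{\mathcal M\cup j}}\le B|T_j|$. Inequality (4) therefore gives $B\chi\ge u/2-1/e$.

If $u\ge2$, this yields $\chi\ge u/(4B)$. If $u<2$, then $u\le e^u p/(m+1)\le e^2p/m$, and the first bound yields $\chi\ge u/(8e^2)$. The lemma follows because
$$H=p+(n-m)\sum_{k<p}\frac1{m-k}\le p+2(n-m)u .\qquad∎$$

Now let $n\ge q_0m$. Then $q\ge q_0-1$, $\Upsilon\ge(q_0-1)p$, and $H\ge q_0p$. For $q_0$ large enough, (10) and Lemma 4 give
$$J\,\mathbb E\tau\ge p(1-\alpha)\log\frac p\alpha+\frac{\zeta_*c'}2H-C .$$
The condition on $\alpha$ implies $\alpha\log(p/\alpha)\le2$. Enlarging $q_0$ if necessary, we have $2p+C\le\zeta_*c'H/4$. This proves part (b) with $c_1=\zeta_*c'/(4J)$. ∎
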